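\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\title{Which Features Does a Discriminator Keep at Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discriminator of a generative adversarial net (GAN) is often reused as a feature extractor, although its output is constant at equilibrium. Mao et al.\ argued that its features are allowed, but not guided, to differ between real samples, and that they are free of noise. We determine what guides them. For every smooth architecture, stochastic gradient descent--ascent near a stable equilibrium, with small steps and a slower generator, moves the features along the gradient of an explicit potential. In plain training this potential shrinks the features, and noise can come to dominate them. Adding any amount of weight decay on the output layer and of noise in the generator update reverses the outcome. Diversity is then guaranteed throughout the limiting dynamics. If the extractor ends in a linear layer whose input can approximate the score of the generator within $\varepsilon$, the feature kernel comes within $O(\varepsilon)$ of an explicit multiple of the Fisher kernel and stays there. This removes noise from the features. For a mixture generator, it also makes a linear classifier on them Bayes optimal up to $O(\varepsilon)$. A second convergence theorem covers generators with more parameters than there are features.
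\end{abstract}

\section{Introduction}

A feature extractor is useful for transfer learning when it keeps the differences between samples that later tasks need and drops the others. When labels are missing, a GAN \cite{gan} offers a candidate. Its generator learns to imitate the data while its discriminator learns to tell real samples from generated ones, and Radford et al.\ \cite{dcgan} found that the hidden layers of the discriminator transfer well to classification. The success is puzzling, because the best discriminator is the constant $\frac12$ once the generator is correct. Chen et al.\ \cite{chen} indeed observed that discriminators acquire class information and later forget it.

Mao et al.\ \cite{mao} studied this puzzle by splitting the features along the row space and the nullspace of the output layer. Their Theorem 1 concerns a successfully trained GAN. It says that diversity of the features on real data is not guaranteed, that diversity is allowed in the large nullspace, and that the features escape the influence of noise. The argument identifies noise informally with the row space component. It does not determine what the nullspace component contains.

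Later work has determined what a discriminator learns in solvable models. Wang et al.\ \cite{wang} and Bond and Do\u{g}an \cite{bond1,bond2} derive exact high-dimensional dynamics for spiked data, a linear generator and linear discriminator features. For general architectures, the local convergence theorems of \cite{nagarajan,mescheder} bring training to a manifold of equilibria without selecting a point on it, and Cao and Guo \cite{cao} give diffusion approximations and fluctuation--dissipation relations.

Another line of work links discriminators to the Fisher score, which Jaakkola and Haussler \cite{jh} proposed as a feature. Zhai et al.\ \cite{zhai} build Fisher vectors after training by differentiating the discriminator in its own parameters. Kaji et al.\ \cite{kaji} relate a logistic discriminator on fixed features to the optimally weighted method of moments, and Shen et al.\ \cite{shen} obtain an efficient estimator by handing the score to the discriminator. Information maximising networks \cite{imnn} are trained explicitly on the determinant of the information in their outputs. To our knowledge, it has not been shown that adversarial training itself turns hidden features into the score.

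Once the generator is correct, three things could happen to the features: a) they stay where they are, since every choice of them is an equilibrium; b) they decay; c) they keep improving. We show that the fluctuations of training produce b) or c), depending on where the fluctuations enter. The idea that noise moves parameters along a manifold of rest points is due to Katzenberger \cite{katz} and was developed for loss minimization in \cite{blanc,lwa}. We compute this motion for the GAN game and find where it ends.

Our contributions are as follows. a) We derive the potential that governs the features at equilibrium, for any smooth architecture (Propositions 2 and 3). b) With output weight decay and generator noise, we strengthen Theorem 1 of \cite{mao} from allowed diversity to guaranteed diversity, identify the limiting features, and bound their noise (Theorems 1 and 2, Corollary 1). c) We show that these features match a supervised extractor on the latent classes of the generator (Theorem 3). d) We show that diversity and noise removal both fail in plain training (Section 4). As in \cite{mao}, successful training is a hypothesis: our results begin when the GAN is near equilibrium.

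\section{Analyze the discriminator extractor at equilibrium}

We begin with the objective and the discriminator used in \cite{mao},
\[
V=E_{x\sim p_r}\log D(x)+E_{x\sim p_\theta}\log[1-D(x)],\qquad D(x)=\sigma[a^Tf_w(x)].
\]
Here $p_r$ is the real distribution, $\sigma$ is the sigmoid, $f_w(x)\in\mathbb R^k$ is the feature vector, and $a\in\mathbb R^k$ is the output layer. For $\theta\in\mathbb R^q$, the generated distribution $p_\theta$ is the law of $G_\theta(z)$ when $z$ has density $\rho_\theta p_z$. An ordinary generator has $\rho_\theta\equiv1$; the factor $\rho_\theta$ allows trainable mixture weights.

Expectations of functions of $x$ are taken under $p_r$ unless stated otherwise. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2(p_r)$. A scalar added to a matrix means that multiple of the identity.

\textbf{Definition 1.} The GAN is \emph{regular at} $\theta^*$ if the following hold.
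\begin{enumerate}
\item $p_{\theta^*}=p_r$ and $\rho_{\theta^*}\equiv1$.
\item For $x\sim p_r$ and $z\sim p_z$, the maps $f_w(x)$, $f_w(G_\theta(z))$ and $\rho_\theta(z)$ are smooth in $(\theta,w)$. On each compact parameter set, each map and each of its derivatives is bounded by a random variable with all moments finite.
\item The score $s(x)=\nabla_\theta\log p_\theta(x)|_{\theta^*}$ is centered and square integrable, and $\partial_\theta E_{p_\theta}f_w|_{\theta^*}=E[f_ws^T]$.
\end{enumerate}

We assume regularity throughout. A minibatch is drawn using $n$ independent fair signs $l_i$. If $l_i=1$, then $x_i$ is a fresh real sample and $\rho_i=1$. Otherwise $x_i=G_\theta(z_i)$ and $\rho_i=\rho_\theta(z_i)$, with a fresh $z_i\sim p_z$. The minibatch objective is
\[
\hat L=\frac4n\sum_{i=1}^n\rho_i\log\big(2\sigma[l_ia^Tf_w(x_i)]\big)-\frac\lambda2|a|^2+\frac\mu2|\theta-\theta^*|^2 ,
\]
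whose first term has mean $2V+4\log2$. All parameters are updated simultaneously:
\begin{equation}\label{train}
a\leftarrow a+\eta\nabla_a\hat L,\qquad w\leftarrow w+\eta\nabla_w\hat L,\qquad
\theta\leftarrow\theta-\gamma\eta\nabla_\theta\hat L+\eta\sqrt{2\gamma\tau}\,\zeta .
\end{equation}
In these equations $\zeta$ is a fresh standard Gaussian vector, $\gamma>0$ is the ratio of the learning rates, $\lambda\ge0$ is the output weight decay, and $\tau\ge0$ is the level of generator noise. The term with $\mu\ge0$ ties the generator to its trained value, and only Theorem 2 needs it. \emph{Plain training} means $\lambda=\tau=\mu=0$.

Put $\kappa=2/n$, $u=\theta-\theta^*$, $\xi=(a,u)$, and
\[
S=E[f_wf_w^T],\quad J=E[f_ws^T],\quad H=S+\lambda,\quad
B=\begin{pmatrix}H&J\\-\gamma J^T&\gamma\mu I\end{pmatrix},\quad N=\diag(2\kappa S,\,2\gamma\tau I).
\]
With $\partial_i=\partial/\partial w_i$, define symmetric matrices $\Lambda_i$ by $\xi^T\Lambda_i\xi=-a^T(\partial_iJ)u-\frac12a^T(\partial_iS)a$. These matrices describe one step of training.

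\textbf{Proposition 1.} Write a step of (\ref{train}) as $\xi\leftarrow\xi+\eta X$, $w\leftarrow w+\eta Z$. For $|\xi|\le1$, for $w$ in a compact set, and for each $r\ge1$,
\begin{gather*}
EX=-B\xi+O(|\xi|^2),\qquad EXX^T=N+O(|\xi|),\qquad E|X|^r=O(1),\\
EZ_i=\xi^T\Lambda_i\xi+O(|\xi|^3),\qquad E|Z|^r=O(|\xi|^r).
\end{gather*}

\textit{Proof:} Since $\log2\sigma(t)=t/2-t^2/8+O(t^4)$,
\[
E\hat L=-a^TJu-\tfrac12a^THa+\tfrac\mu2|u|^2+O(|\xi|^3).
\]
The function $E\hat L$ is smooth, so this Taylor expansion can be differentiated in $\xi$ and in $w$. That gives $EX$ and $EZ$. At $\xi=0$ we have $X=\big(\frac2n\sum_il_if_w(x_i),\sqrt{2\gamma\tau}\zeta\big)$, whose second moment is $N$, and $Z=0$. The remaining bounds follow from the mean value theorem and Definition 1. $\square$

Thus $\xi=0$ is a rest point of the mean dynamics for every $w$, which is the freedom found in \cite{mao}. However, $\xi$ fluctuates around zero, and the mean update of $w$ is quadratic in $\xi$. Its average is described by the following potential.

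\textbf{Definition 2.} Let $\I=\mu+J^TH^{-1}J$, and let $\Omega$ be the open set of $w$ where $H$ and $\I$ are positive definite. On $\Omega$, the \emph{feature potential} is
\begin{equation}\label{phi}
\Phi=\frac\tau2\log\det\I-\frac\kappa2\tr\psi(S),\qquad \psi(r)=r-\lambda\log(1+r/\lambda),
\end{equation}
with $\psi(r)=r$ when $\lambda=0$.

For $\lambda=\mu=0$, the determinant is essentially the objective of \cite{imnn}. Set
\[
M=\tau H^{-1}J\I^{-1},\qquad Q=\kappa SH^{-1}+\tau H^{-1}J\I^{-1}J^TH^{-1},\qquad g=Ms-Qf_w .
\]
Differentiating (\ref{phi}), with $\psi'(S)=SH^{-1}$, gives
\begin{equation}\label{grad}
\partial_i\Phi=\tr(M^T\partial_iJ)-\tfrac12\tr(Q\,\partial_iS)=E[g^T\partial_if_w].
\end{equation}

\textbf{Proposition 2.} For $w\in\Omega$, all eigenvalues of $B$ have positive real part, so $BC+CB^T=N$ has a unique solution $C$. Let $h_\gamma$ be the vector with entries $\tr(\Lambda_iC)$. Then $h_\gamma=\nabla\Phi+O(\gamma)$ as $\gamma\to0$, uniformly on compact subsets of $\Omega$. In plain training, $h_\gamma=\nabla\Phi$ for every $\gamma$.

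\textit{Proof:} The first claim is a standard computation \cite{nagarajan}. If $(a,u)$ is a complex eigenvector with eigenvalue $\nu$, then
\[
(\operatorname{Re}\nu)(|a|^2+|u|^2/\gamma)=a^*Ha+\mu|u|^2 .
\]
If this vanished, we would have $a=0$ and $\mu u=0$, and the first block row would give $Ju=0$. Then $\I u=0$, so $u=0$, a contradiction.

After dividing its last block by $\gamma$, the equation for $C$ reads
\begin{align*}
HC_{aa}+C_{aa}H+JC_{au}^T+C_{au}J^T&=2\kappa S,\\
HC_{au}+JC_{uu}+\gamma(\mu C_{au}-C_{aa}J)&=0,\\
2\mu C_{uu}-J^TC_{au}-C_{au}^TJ&=2\tau I .
\end{align*}
This is a square linear system for the symmetric matrix $C$, smooth in $(\gamma,w)$ up to $\gamma=0$. At $\gamma=0$ the second line gives $C_{au}=-H^{-1}JC_{uu}$. The third becomes $\I C_{uu}+C_{uu}\I=2\tau I$, so $C_{uu}=\tau\I^{-1}$ and $C_{au}=-M$. The first then gives $C_{aa}=Q$. Each step has a unique solution, so the system is invertible at $\gamma=0$, and its solution moves by $O(\gamma)$. Now compare
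\[
\tr(\Lambda_iC)=-\tr(C_{au}^T\partial_iJ)-\tfrac12\tr(C_{aa}\partial_iS)
\]
with (\ref{grad}). In plain training $M=0$ and $Q=\kappa I$, and $C=\diag(\kappa I,\gamma\kappa I)$ solves the system for every $\gamma$. $\square$

The next Proposition, proved in Appendix 1, says that the discrete algorithm follows this average.

\textbf{Proposition 3.} Let $w(t)\in\Omega$, $0\le t\le\bar t$, solve
\begin{equation}\label{flow}
\dot w=\nabla\Phi(w),
\end{equation}
and let $\delta>0$. For every sufficiently small $\gamma>0$ there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$, $|\xi_0|\le\eta_0$ and $w_0=w(0)$, then with probability at least $1-\delta$ the iterates of (\ref{train}) satisfy
\[
|\xi_j|+|w_j-w(\eta^2j)|\le\delta\qquad\text{for all }j\le\bar t/\eta^2 .
\]
In plain training this holds for every $\gamma>0$.

The map $w\mapsto f_w$ is continuous into $L^2(p_r)$. The bounds below on the features along (\ref{flow}) therefore hold for the actual iterates on any finite horizon, up to an arbitrarily small error and failure probability.

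We now find where the flow goes. From here through Corollary 1, let $\lambda,\tau>0$ and $\mu=0$. Then $\Omega=\{\rank J=q\}$. This is exactly the set where the equilibrium is linearly stable in $\xi$, since $B$ is singular elsewhere. If $\Omega$ is nonempty, the Fisher matrix $F=E[ss^T]$ is invertible. Replacing $s$ by $F^{-1/2}s$ in (\ref{phi}) only adds a constant to $\Phi$, so in studying the flow we take $F=I$.

\textbf{Definition 3.} The \emph{Fisher kernel} \cite{jh} is $K(x,x')=s(x)^TF^{-1}s(x')$. For independent real samples $x,x'$, put
\[
\omega=\sqrt{\tau\lambda/\kappa}=\sqrt{n\tau\lambda/2},\qquad
\Delta(f)^2=E\big[f(x)^Tf(x')-\omega K(x,x')\big]^2 .
\]

Let $A:\mathbb R^k\to L^2(p_r)$ send $c$ to $c^Tf$, so that $S=A^*A$. The operator $T=AA^*$ has kernel $f(x)^Tf(x')$ and the same nonzero eigenvalues as $S$. The operator with kernel $K$ is the orthogonal projection $P$ onto the span of $s_1,\dots,s_q$. Hence $\Delta=\|T-\omega P\|_{HS}$, the Hilbert--Schmidt norm. Define
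\[
y(r)=\frac r{r+\lambda},\qquad \beta(r)=\frac{\psi'(r)}{y'(r)}=\frac{r(r+\lambda)}\lambda,\qquad
\G=\frac q2\big[\tau\log y(\omega)-\kappa\psi(\omega)\big]-\Phi .
\]
Since $AH^{-1}A^*=y(T)$, we have $\I_{ij}=\langle s_i,y(T)s_j\rangle$, and so $\I\preceq I$. The next two Propositions use only inner products. They hold for tuples $f,s$ in any real Hilbert space, with $s$ orthonormal and $\rank J=q$.

\textbf{Proposition 4.} $\displaystyle \G\ge\frac{\kappa\Delta^2}{4(\Delta+\omega+\lambda)}$.

\textit{Proof:} Work in the span of the components of $f$ and $s$, and put $T_*=\omega P$. We have $\tau/y(\omega)=\kappa\beta(\omega)$ and $\beta(0)=0$. Concavity of the logarithm gives
\[
\tau\log\det\I-\tau q\log y(\omega)\le\frac{\tau}{y(\omega)}\big(\tr\I-qy(\omega)\big)
=\kappa\tr\big[\beta(T_*)(y(T)-y(T_*))\big].
\]
Take orthonormal eigenbases $e_i$ of $T$ and $e_j'$ of $T_*$, with eigenvalues $r_i$ and $r_j'$. Expanding the traces as in the proof of Klein's inequality,
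\[
\G\ge\frac\kappa2\sum_{i,j}\langle e_i,e'_j\rangle^2\,\ell(r_i,r'_j),\qquad
\ell(r,r')=\psi(r)-\psi(r')-\beta(r')\big(y(r)-y(r')\big).
\]
Here $\ell(r',r')=0$ and $\partial_r\ell=(r-r')(r+r'+\lambda)/(r+\lambda)^2$. Integrating gives
\[
\ell(r,r')\ge\frac{(r-r')^2}{2(\max(r,r')+\lambda)} .
\]
All the eigenvalues are at most $\omega+\Delta$, and $\sum_{i,j}\langle e_i,e_j'\rangle^2(r_i-r_j')^2=\Delta^2$. $\square$

So $\Phi$ is largest exactly when the feature kernel is $\omega K$. As $\Phi$ is not concave in $f$, we must also understand its other stationary points.

\textbf{Proposition 5.} Let $\V$ be a finite-dimensional subspace that contains the components of $f$ and is orthogonal to those of $g$. Let $s_\V$ be the projection of $s$ onto $\V$, with Gram matrix $F_\V$. Then $F_\V$ is invertible, $T$ is $\omega$ times the projection onto the span of $s_\V$, and $\G=-\frac\tau2\log\det F_\V$.

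\textit{Proof:} Projecting $g$ onto $\V$ gives $Qf=Ms_\V$. Since $Q\succeq\kappa SH^{-1}$, every $c\in\ker Q$ has $c^Tf=0$. Thus $f=Q^+Ms_\V$, where $Q^+$ is the pseudoinverse, and the span of $f$ lies in the span of $s_\V$. The former has dimension at least $\rank J=q$. So the two spans agree and $F_\V$ is invertible.

Write $f=U\hat s$, where $\hat s=F_\V^{-1/2}s_\V$ is orthonormal, and put $R=U^TU\succ0$. Then
\[
S=UU^T,\qquad J=UF_\V^{1/2},\qquad H^{-1}U=U(R+\lambda)^{-1},\qquad \I=F_\V^{1/2}y(R)F_\V^{1/2}.
\]
Substitution gives $Ms_\V=\tau UR^{-1}\hat s$ and $Qf=U(\kappa R+\tau)(R+\lambda)^{-1}\hat s$. Their equality means $\kappa R^2=\tau\lambda I$, that is, $R=\omega I$. The formulas for $T$ and $\G$ follow. $\square$

The extractor in the experiments of \cite{mao} ends in a linear layer. We write such an extractor as $f_w=W\phi_v$ with $w=(W,v)$, where the backbone $\phi_v$ is any smooth network.

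\textbf{Definition 4.} A backbone $\phi$ is \emph{$(b,\varepsilon)$-adequate} if $\|F^{-1/2}s-\hat W\phi\|\le\varepsilon$ for some matrix $\hat W$ with $|\hat W|\le b$.

This is a condition on capacity only. An adequate backbone may also carry any amount of noise, and the algorithm is given neither $s$ nor $\hat W$. We can now state the main Theorem.

\textbf{Theorem 1.} Let $\lambda,\tau>0$, $\mu=0$ and $\rank J(w_0)=q$. The flow (\ref{flow}) from $w_0$ exists for all $t\ge0$, so Proposition 3 applies on every horizon. Moreover:
\begin{enumerate}
\item[a)] \emph{Diversity is guaranteed, for any architecture.} Let $c_0=e^{2\Phi(w_0)/\tau}>0$. At every time, the covariance of the features on real data has at least $q$ eigenvalues that are at least $\lambda c_0$. Every unit vector $e$ in the span of the score satisfies
\[
\min_c\big(\|e-c^Tf_{w(t)}\|^2+\lambda|c|^2\big)\le1-c_0 .
\]
\item[b)] \emph{The features are whitened, for any backbone.} Let $f_w=W\phi_v$ and $\delta>0$. Consider the times at which the ordered spectrum of $S$ is farther than $\delta$ from $(\omega,\dots,\omega,0,\dots,0)$, with $q$ entries $\omega$. This set has finite measure under $dt/(1+t)$.
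\item[c)] \emph{The features become the Fisher score.} Let $f_w=W\phi_v$, $|W_0|\le b$, $\G(w_0)\le\Gamma$ and $0<\varepsilon\le\frac12$. There is a finite $t_1$, depending only on $b,\Gamma,\varepsilon,k,q,\lambda,\tau,n$, such that if $\phi_{v(t)}$ is $(b,\varepsilon)$-adequate for $t\le t_1$, then
\begin{equation}\label{main}
\Delta(f_{w(t)})\le(2+3\omega/\lambda)\,\omega\varepsilon\qquad\text{for all }t\ge t_1 .
\end{equation}
\end{enumerate}

\textit{Proof:} Fix positive $b\ge|W_0|$ and $\Gamma\ge\G(w_0)$; the first is needed only in b) and c). Along the flow $\dot\G=-|\nabla\Phi|^2$, and $\G\ge0$ by Proposition 4. Therefore
\begin{equation}\label{energy}
\int_0^t|\nabla\Phi|^2\,dt'\le\Gamma,\qquad |w(t)-w_0|\le\sqrt{\Gamma t}.
\end{equation}
Since $\psi\ge0$ and $\Phi$ does not decrease, $\det\I\ge c_0$. Together with $\I\preceq I$, this gives $\I\succeq c_0I$. On bounded time intervals the flow thus stays in a compact subset of $\Omega$, and so it exists for all time.

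a) The score is centered and orthonormal, so $\Cov(f)\succeq JJ^T$. Also $J^TJ\succeq\lambda\I\succeq\lambda c_0I$, which gives the first claim. If $e=c_1^Ts$ with $|c_1|=1$, the minimum is attained at $c=H^{-1}Jc_1$ and equals $1-c_1^T\I c_1$.

b) Consider the joint Gram matrices of all pairs $(f,s)$ with $s$ orthonormal and $\G\le\Gamma$. They form a compact set, because Proposition 4 bounds $S$ and $\G\le\Gamma$ bounds $\det\I$ from below. The function $|E[gf^T]|$ is continuous on this set. Where it vanishes, Proposition 5 with $\V$ the span of $f$ shows that $S$ has the stated spectrum. So it is at least some $\delta_0>0$ wherever the spectrum is at distance $\delta$ or more.

By (\ref{grad}), $\nabla_W\Phi=E[g\phi_v^T]$, and hence $E[gf^T]=(\nabla_W\Phi)W^T$. At each time in question we get $|\nabla\Phi|\ge\delta_0/(b+\sqrt{\Gamma t})$. The claim follows from (\ref{energy}).

c) Now consider the joint Gram matrices of triples $(f,s,\tilde s)$ with $s$ orthonormal, $\|s-\tilde s\|\le\varepsilon$ and $\tau\varepsilon^2\le\G\le\Gamma$. This set is also compact, and it does not depend on the architecture. We claim that $|E[gf^T]|+|E[g\tilde s^T]|$ has no zero on it.

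At a zero, Proposition 5 would apply with $\V$ the span of $f$ and $\tilde s$. The matrix $I-F_\V$ is positive semidefinite with trace $\|s-s_\V\|^2\le\varepsilon^2$. Hence $\det F_\V\ge1-\varepsilon^2$, and
\[
\G\le-\tfrac\tau2\log(1-\varepsilon^2)\le\tfrac23\tau\varepsilon^2,
\]
a contradiction. The function is therefore at least some $\delta_1>0$ on the set. Choose $t_1$ with
\[
\delta_1^2\int_0^{t_1}\frac{dt}{(2b+\sqrt{\Gamma t})^2}>\Gamma ,
\]
which is possible because the integral diverges.

Suppose that $\G(w(t_1))>\tau\varepsilon^2$. By monotonicity the same holds for all $t\le t_1$. At such a time take $\tilde s=\hat W\phi_{v(t)}$ from Definition 4. Then
\[
\delta_1\le|(\nabla_W\Phi)W^T|+|(\nabla_W\Phi)\hat W^T|\le|\nabla\Phi|\,(2b+\sqrt{\Gamma t}),
\]
which contradicts (\ref{energy}). So $\G\le\tau\varepsilon^2$ at $t_1$ and at all later times.

Finally, put $\alpha=\omega/\lambda$ and $r=\Delta/\omega$. Proposition 4 and $\tau=\kappa\omega^2/\lambda$ give $r^2\le4\varepsilon^2(\alpha r+\alpha+1)$. Thus $r\le4\varepsilon^2\alpha+2\varepsilon\sqrt{1+\alpha}\le(2+3\alpha)\varepsilon$. $\square$

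The hypothesis of c) can be checked at time zero in two useful cases. The first is a backbone with an adequate frozen block of coordinates, while the other coordinates form an arbitrary trainable network. If the frozen block spans the score, every $\varepsilon$ is allowed, and
\[
f_{w(t)}(x)^Tf_{w(t)}(x')\longrightarrow\sqrt{n\tau\lambda/2}\;s(x)^TF^{-1}s(x')\quad\text{in }L^2(p_r\otimes p_r)
\]
from every $w_0\in\Omega$.

The second is a wide backbone with all weights trained. Suppose that $\phi_{v_0}$ is $(b,\varepsilon/2)$-adequate and $\|\phi_v-\phi_{v_0}\|\le L|v-v_0|$. By (\ref{energy}), it is enough that $2bL\sqrt{\Gamma t_1}\le\varepsilon$. A tanh layer of width $d$, scaled by $d^{-1/2}$, has $L^2\le(1+E|x|^2)/d$. Since $t_1$ does not depend on $d$, this inequality holds at all large widths for given $b,\Gamma,\varepsilon$.

The order $\varepsilon$ in (\ref{main}) cannot be improved. Let a frozen backbone have best approximation error $\varepsilon$, and let $P_\phi$ project onto its span. Then every $W$ has $\Delta\ge\|(I-P_\phi)(T-\omega P)\|_{HS}=\omega\varepsilon$.

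We next give the noise claim of \cite{mao} a precise form. We call a part of the data \emph{noise} if its law, given the rest, does not depend on the parameters of the generator.

\textbf{Corollary 1.} Suppose that $x=(x_1,x_2)$ in some coordinates, and $p_\theta(x)=p_\theta(x_1)\,p(x_2\mid x_1)$. In Theorem 1c), for all $t\ge t_1$,
\[
E\big|f(x)-E[f(x)\mid x_1]\big|^2\le\sqrt k\,(2+3\omega/\lambda)\,\omega\varepsilon .
\]

\textit{Proof:} The score is a function of $x_1$. So the left side is at most $\sum_i\|(I-P)f_i\|^2$, which is the trace of $(I-P)T(I-P)$. This operator has rank at most $k$, and it equals $(I-P)(T-\omega P)(I-P)$. Its trace is therefore at most $\sqrt k\Delta$. $\square$

The bound covers the whole feature vector, including the nullspace of the output layer.

Theorem 1 needs $k\ge q$ and an invertible Fisher matrix, which large generators do not satisfy. For a frozen backbone, any $\mu>0$ removes both requirements. In the next Theorem, $s$ is again the unnormalized score.

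\textbf{Theorem 2.} Let $\lambda,\tau,\mu>0$, and let $k$ and $q$ be arbitrary. Let $f=W\phi$, where $\phi$ is frozen and has linearly independent components spanning $\V$. Let $\F$ be the operator on $\V$ with kernel $s_\V(x)^Ts_\V(x')$ and eigenvalues $F_1\ge F_2\ge\cdots$, and put $m=\min(k,\rank\F)$. For almost every $W_0$ the flow (\ref{flow}) converges, and its limit satisfies
\[
f(x)^Tf(x')=\sum_{i=1}^m r_i\,e_i(x)e_i(x'),\qquad (\mu+F_i)r_i^2+\mu\lambda r_i=\omega^2F_i,\quad r_i>0,
\]
where the $e_i$ are orthonormal eigenfunctions of $\F$ for $F_1,\dots,F_m$. The limiting feature covariance has rank $m$.

\textit{Proof:} Now $\Phi$ is real analytic on the whole space. It tends to $-\infty$ as $|W|\to\infty$, because $\I\preceq\mu+F$ and $\tr\psi(S)\to\infty$. Every trajectory is thus bounded. A bounded trajectory of an analytic gradient flow converges to a critical point \cite{loj}.

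To find the critical points, put $Y=y(T)$, acting on $\V$. Replacing $s$ by $s_\V$ leaves $J$ unchanged. So, up to a constant,
\[
\Phi=\tfrac\tau2\log\det(\mu+\F^{1/2}Y\F^{1/2})-\tfrac\kappa2\tr\psi(T),\qquad
d\Phi=\tfrac12\tr\big[(\tau\Theta-\kappa\beta(T))\,dY\big],
\]
where $\Theta=(\mu+\F Y)^{-1}\F$ is symmetric. We have $Y=\tilde A\tilde A^*$ with $\tilde A=A(A^*A+\lambda)^{-1/2}$. The map $A\mapsto\tilde A$ is a diffeomorphism onto the open unit ball of the operator norm, with inverse $\sqrt\lambda\tilde A(I-\tilde A^*\tilde A)^{-1/2}$.

A critical point therefore satisfies $\tau\Theta Y=\kappa\beta(T)Y$. The right side is symmetric, so $\Theta$ commutes with $Y$. The operator $I-\Theta Y=\mu(\mu+\F Y)^{-1}$ is invertible, so $\F=\mu(I-\Theta Y)^{-1}\Theta$ also commutes with $Y$. Take a common orthonormal eigenbasis $e_i$, and let $r_i$ be the eigenvalues of $T$. Up to a constant,
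\[
\Phi=\sum_i\Phi_i(r_i),\qquad \Phi_i(r)=\tfrac\tau2\log(\mu+F_iy(r))-\tfrac\kappa2\psi(r).
\]
Call $i$ used if $r_i>0$. A used $r_i$ can be varied freely, so $\Phi_i'(r_i)=0$. This is the stated quadratic equation, and it forces $F_i>0$.

If the used indices do not belong to $m$ largest eigenvalues, one of two cases occurs. In the first, fewer than $k$ indices are used and some unused $j$ has $F_j>0$. Take a unit vector $c\in\ker A$. The curve $A+\alpha e_jc^T$ makes $r_j=\alpha^2$ and leaves the other $r_i$ fixed, and $\Phi_j'(0)>0$. In the second, some used $i$ and unused $j$ have $F_j>F_i$. Rotate $e_i$ toward $e_j$ by an angle $\alpha$. This keeps $S$ fixed, and the factor of the determinant from this plane becomes
\[
\mu\big[\mu+y(r_i)(F_i\cos^2\alpha+F_j\sin^2\alpha)\big].
\]
In both cases the second derivative of $\Phi$ at $\alpha=0$ is positive, so the Hessian has a positive eigenvalue.

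We use the following result \cite{lee}: for a $C^1$ map with everywhere invertible derivative, the set of points whose orbits converge to a fixed point with an eigenvalue of modulus above $1$ has measure zero. Applied to the time-one map of the flow, it excludes both cases for almost every $W_0$.

Finally, $JJ^T=A^*\F A$ and $S$ both have rank $m$. Since $s$ is centered, $c^Tf$ is nonconstant whenever $c^TJ\ne0$. So $\Cov(f)$ has rank $m$. $\square$

A narrow extractor thus learns the leading principal components of the projected score. When $k\le\rank\F$, the diversity fills the entire feature space.

\section{Compare with the counterpart, the classifier extractor}

Mao et al.\ \cite{mao} find the advantage of a classifier extractor in its labels, which guide different classes to different features. In the setting of Theorem 1, the discriminator receives the same guidance without labels, provided the generator can vary the class proportions. The link between the score and a latent label is due to \cite{jh}; Theorem 1 transfers it to the discriminator.

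\textbf{Theorem 3.} In Theorem 1c), suppose that $p_\theta=\sum_c\pi_cp_c$ is a finite mixture. Suppose that the logits of $\pi$, with one of them fixed, are coordinates of $\theta$ on which the $p_c$ do not depend. Let the target task be to predict the component $c$ of a real sample. For every $t\ge t_1$, some affine classifier on $f_{w(t)}$ has error at most
\[
\text{Bayes error}+\sqrt2\,(2+3\omega/\lambda)\,\varepsilon .
\]

\textit{Proof:} The score of the logit of class $c$ is $e_c(x)=\Pr(c\mid x)-\pi_c$. These functions sum to zero, so all of them lie in the range of $P$. Also $\sum_c\|e_c\|^2\le\sum_cE\Pr(c\mid x)^2\le1$. The function $\hat e_c=Te_c/\omega$ is linear in $f$, and
\[
\|\hat e_c-e_c\|=\|(T-\omega P)e_c\|/\omega\le\|e_c\|\,\Delta/\omega .
\]
Predict a class maximizing $\pi_c+\hat e_c(x)$. At a point $x$, the excess error is at most the sum of $|\hat e_c(x)-e_c(x)|$ over the predicted class and the Bayes class, and it is zero if they agree. So it is at most $(2\sum_c|\hat e_c(x)-e_c(x)|^2)^{1/2}$. Its mean is at most $\sqrt2\Delta/\omega$, and (\ref{main}) completes the proof. $\square$

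No extractor, supervised or not, can go below the Bayes error. Suppose further that the logits are the only parameters and the classes have disjoint supports. Then $K(x,x')=1/\pi_c-1$ when both samples are in class $c$, and $K(x,x')=-1$ otherwise. When $\Delta\to0$, each class therefore shrinks to one vertex of a simplex. For equal weights this is the neural collapse geometry that Papyan et al.\ \cite{nc} observed in supervised classifiers.

\section{A worked example}

We report no numerical experiments. Instead we compare the two kinds of training in a case that can be solved exactly.

In plain training $\Phi=-\frac1nE|f_w|^2$. By Proposition 3, for any architecture and any ratio of learning rates, the features perform gradient descent on their own second moment for as long as the flow stays in $\Omega$. This is one mechanism for forgetting of the kind seen in \cite{chen}.

Take $p_\theta=\mathcal N\big((\theta,0),\diag(1,\alpha)\big)$ with $\theta^*=0$ and $0<\alpha<1$. The score is $x_1$, and $x_2$ is noise. Let $f=W_1x_1+W_2x_2$, where $W_1,W_2\in\mathbb R^2$ are linearly independent at time zero. Plain training gives
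\[
W_1(t)=e^{-\kappa t}W_1(0),\qquad W_2(t)=e^{-\alpha\kappa t}W_2(0).
\]
This path stays in $\Omega$, so the GAN remains successfully trained in the sense of Proposition 3. Yet the feature variance tends to zero, and the fraction of it due to noise is
\[
\frac{\alpha|W_2|^2}{|W_1|^2+\alpha|W_2|^2}\longrightarrow1 .
\]
Successful training alone therefore ensures neither diversity nor the removal of noise in our sense.

Now take any $\lambda,\tau>0$ and the same starting point. The backbone $\phi(x)=x$ spans the score, so Theorem 1 gives
\[
\Delta^2=(|W_1|^2-\omega)^2+2\alpha(W_1^TW_2)^2+\alpha^2|W_2|^4\longrightarrow0 .
\]
The signal variance tends to $\omega$ and the noise variance tends to zero.

\section{Discussion}

The two terms of $\Phi$ come from two kinds of fluctuation. Minibatch noise makes the output layer respond to differences that are absent from the population, and the features shrink to reduce the cost of these responses. Generator noise creates true differences along the score, and the features grow to detect them. Output weight decay fixes the scale at which the two effects balance.

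The results have limits. They assume smooth networks, fresh samples, and a generator that can match the data and has nearly done so. They do not describe the early phase of training. They hold for small $\eta$ and, outside plain training, small $\gamma$, over a number of steps of order $\eta^{-2}$. The time $t_1$ comes from a compactness argument, and we give no rate for it. Finally, the generator decides what counts as signal: variation that its parameters cannot affect is discarded even if a later task needs it.

\section{Conclusions}

Equilibrium leaves the features of a discriminator undetermined, but training near equilibrium moves them along the gradient of an explicit potential. Plain training shrinks them. With output weight decay and generator noise they remain diverse for any smooth architecture, and with an adequate backbone their kernel approaches a multiple of the Fisher kernel of the generator. In this regime the diversity that Mao et al.\ found to be allowed is forced, and both the remaining noise and the error on latent classes have explicit bounds.

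\begin{thebibliography}{99}
\bibitem{gan} I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
\bibitem{dcgan} A. Radford, L. Metz, S. Chintala. Unsupervised representation learning with deep convolutional generative adversarial networks. ICLR, 2016.
\bibitem{chen} T. Chen, X. Zhai, M. Ritter, M. Lucic, N. Houlsby. Self-supervised GANs via auxiliary rotation loss. arXiv:1811.11212.
\bibitem{mao} X. Mao, Z. Su, P. S. Tan, J. K. Chow, Y.-H. Wang. Is discriminator a good feature extractor? arXiv:1912.00789.
\bibitem{wang} C. Wang, H. Hu, Y. M. Lu. A solvable high-dimensional model of GAN. arXiv:1805.08349.
\bibitem{bond1} A. Bond, Z. Do\u{g}an. Exploring the precise dynamics of single-layer GAN models. arXiv:2411.00498.
\bibitem{bond2} A. Bond, Z. Do\u{g}an. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246.
\bibitem{nagarajan} V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. arXiv:1706.04156.
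\bibitem{mescheder} L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? arXiv:1801.04406.
\bibitem{cao} H. Cao, X. Guo. SDE approximations of GANs training and its long-run behavior. arXiv:2006.02047.
\bibitem{jh} T. Jaakkola, D. Haussler. Exploiting generative models in discriminative classifiers. NeurIPS, 1998.
\bibitem{zhai} S. Zhai, W. Talbott, C. Guestrin, J. M. Susskind. Adversarial Fisher vectors for unsupervised representation learning. arXiv:1910.13101.
\bibitem{kaji} T. Kaji, E. Manresa, G. Pouliot. An adversarial approach to structural estimation. arXiv:2007.06169.
\bibitem{shen} X. Shen, K. Chen, T. Zhang. Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853.
\bibitem{imnn} T. Charnock, G. Lavaux, B. D. Wandelt. Automatic physical inference with information maximising neural networks. arXiv:1802.03537.
\bibitem{katz} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability 19, 1991.
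\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
\bibitem{lwa} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{loj} S. \L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming 176, 2019.
\bibitem{nc} V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117, 2020.
\bibitem{kushner} H. J. Kushner. Approximation and Weak Convergence Methods for Random Processes. MIT Press, 1984.
\end{thebibliography}

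\section*{Appendix 1}

\textit{Proof of Proposition 3:} We use the perturbed test function method \cite{kushner}. Choose $r_1>0$ so that the closed $r_1$-neighborhood $\mathcal K$ of the path lies in $\Omega$. We may assume $\delta\le r_1$.

Fix $\gamma$. Below, $c$ and $c'$ are positive constants that may change from line to line. They may depend on $\gamma$, but not on $\eta$ or $\xi_0$. The symbol $o_P(1)$ refers to the limit $\eta+|\xi_0|\to0$, and $E_j$ is the expectation given the first $j$ steps.

By Proposition 2, the equations
\[
B^T\Pi_0+\Pi_0B=I,\qquad B^T\Pi_i+\Pi_iB=\Lambda_i\quad(i\ge1)
\]
have unique symmetric solutions that are smooth on $\Omega$, and $\Pi_0\succ0$. They satisfy
\begin{equation}\label{dual}
\tr(\Pi_iN)=\tr\big[\Pi_i(BC+CB^T)\big]=\tr(\Lambda_iC)=(h_\gamma)_i\qquad(i\ge1).
\end{equation}
Modify them outside $\mathcal K$ so that they are bounded and Lipschitz on the whole parameter space, with $\Pi_0$ uniformly positive definite. For a small $r_0\in(0,1]$ fixed below, let $\nu$ be the first $j$ at which $|\xi_j|>r_0$, or $|w_j-w(\eta^2j)|>r_1$, or $j=\bar\jmath:=\lfloor\bar t/\eta^2\rfloor$.

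\emph{Step 1: the GAN stays near equilibrium.} Put $\mathcal E_j=(\xi_j^T\Pi_0(w_j)\xi_j)^3$, and let $j<\nu$. First update $\xi$ with $w$ fixed. This changes $\mathcal E_j$ by
\[
6\eta(\xi_j^T\Pi_0\xi_j)^2\,\xi_j^T\Pi_0X+O(\eta^2|\xi_j|^4|X|^2+\eta^6|X|^6).
\]
Updating $w$ then adds $O(\eta|Z||\xi_{j+1}|^6)$. By Proposition 1, the Cauchy--Schwarz inequality and $2\xi^T\Pi_0B\xi=|\xi|^2$,
\[
E_j\mathcal E_{j+1}\le\mathcal E_j-c\eta|\xi_j|^6+c'\big(\eta|\xi_j|^7+\eta^2|\xi_j|^4+\eta^6\big).
\]
Choose $r_0$ small enough to absorb the seventh power. Young's inequality bounds $\eta^2|\xi_j|^4$ by an arbitrarily small multiple of $\eta|\xi_j|^6$ plus $O(\eta^4)$. Hence
\[
E_j\mathcal E_{j+1}\le(1-c\eta)\mathcal E_j+c'\eta^4\qquad(j<\nu).
\]
Iterating this inequality gives
\begin{equation}\label{moment}
E\big[|\xi_j|^6;\,j\le\nu\big]\le c'\big(e^{-c\eta j}|\xi_0|^6+\eta^3\big).
\end{equation}
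It also shows that $\mathcal E_{j\wedge\nu}+c'\eta^4(\bar\jmath-j\wedge\nu)$ is a nonnegative supermartingale, with initial value $O(|\xi_0|^6+\eta^2)$. By the maximal inequality, $\max_{j\le\nu}|\xi_j|=o_P(1)$.

\emph{Step 2: the drift of the features.} Define $\tilde w_j$ by $(\tilde w_j)_i=(w_j)_i+\xi_j^T\Pi_i(w_j)\xi_j$. For $j<\nu$, its $i$th increment is
\[
\eta Z_i+2\eta\,\xi_j^T\Pi_iX+\eta^2X^T\Pi_iX+O(\eta|Z||\xi_{j+1}|^2).
\]
The conditional means of the first two terms are $\eta\,\xi_j^T\Lambda_i\xi_j$ and $-\eta\,\xi_j^T\Lambda_i\xi_j$, up to $O(\eta|\xi_j|^3)$, so they cancel. Proposition 1 and (\ref{dual}) give
\begin{align*}
E_j[\tilde w_{j+1}-\tilde w_j]&=\eta^2h_\gamma(w_j)+O(\eta|\xi_j|^3+\eta^2|\xi_j|),\\
E_j|\tilde w_{j+1}-\tilde w_j|^2&=O(\eta^2|\xi_j|^2+\eta^4).
\end{align*}
By (\ref{moment}) and H\"older's inequality, the absolute errors in the first line, summed over $j<\nu$, have mean $O(|\xi_0|^3+\sqrt\eta)$. The sum of the second line has mean $O(\eta)$. By Doob's inequality, the martingale part of $\tilde w_{j\wedge\nu}$ is thus $o_P(1)$ uniformly in $j$. Step 1 gives $\max_{j\le\nu}|\tilde w_j-w_j|=o_P(1)$. Therefore
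\[
\max_{j\le\nu}\Big|w_j-w_0-\eta^2\sum_{j'<j}h_\gamma(w_{j'})\Big|=o_P(1).
\]

\emph{Step 3: comparison with the flow.} On $\mathcal K$ we have $|h_\gamma-\nabla\Phi|\le L_1\gamma$ for small $\gamma$, and $|\nabla^2\Phi|\le L_2$, where $L_1$ and $L_2$ do not depend on $\gamma$. In plain training we can take $L_1=0$ for all $\gamma$. The points $w(\eta^2j)$ satisfy the Euler scheme for (\ref{flow}) with total error $O(\eta^2)$. The discrete Gronwall inequality now gives
\[
\max_{j\le\nu}|w_j-w(\eta^2j)|\le\big(L_1\gamma\bar t+o_P(1)\big)e^{L_2\bar t}.
\]
Let $\gamma$ be small enough that $L_1\gamma\bar te^{L_2\bar t}\le\delta/4$. With probability tending to one, this maximum is at most $\delta/2$ and $\max_{j\le\nu}|\xi_j|\le\min(r_0,\delta/2)$. On that event neither exit condition holds at $\nu$, so $\nu=\bar\jmath$, and the claim follows. $\square$

\end{document}
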